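# On the Precision of Ignorance in Probabilistic Deductive Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic deductive databases of Lakshmanan and Sadri, the *ignorance* mode combines confidence levels without any assumption on how events interact. It gives the tightest possible interval for a single conjunction or disjunction. We determine how close to the tightest interval a whole program in this mode can come. The *loss* of a sound program is the worst factor by which it overstates the greatest possible probability of a query, or of its failure. Programs may be recursive, arbitrarily large, and written separately for each number $n$ of constants. Queries are Boolean and closed under homomorphisms, which covers Datalog without constants.

Either end of the interval alone can always be computed with polynomial loss. We show that the two ends conflict. For a union of conjunctive queries, the least loss is $n^d$ up to a polylogarithmic factor, where the integer $d$ is determined by the nesting of quantifiers in the best definition of the query. For every other query it is superpolynomial. For reachability, each end alone can be computed exactly, yet the least loss is $n^{\Theta(\log n)}$. For path systems it is at least $2^{n^{1/10}}$ for large $n$. These bounds are specific to programs that use only ignorance: if positive correlation is also allowed, every such Datalog query has sound programs of polynomial size and loss.

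## 1 Introduction

A database of uncertain facts often records the probability of each fact and nothing about their interaction. The answer to a query is then an interval, and it is useful only if it is reasonably narrow. Lakshmanan and Sadri (2001) provide for this situation with the ignorance mode of their p-programs. They prove that its formulas are tight for one connective (their Theorem 4.1), and extend them to programs by a fixpoint semantics. We ask how much of this tightness can be kept by the best possible program for a query. Earlier work falls into three groups.

**Tight Bounds.** The formulas for one connective go back to Fréchet (1935). Hailperin (1965) expressed the tight bounds for any Boolean combination of events as linear programs. For network reliability, these reduce to shortest paths and maximum flows (Zemel, 1982; Weiss, 1986). Such methods treat the query as a whole, and do not attach intervals to intermediate atoms.

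**Propagation Through Rules.** Ng and Subrahmanian (1992) based probabilistic logic programming on the ignorance assumption. Propagation of such bounds remains in use, for instance as a stage in the Datalog inference method of Wang *et al.* (2025). Precision is lost when a fact is used more than once. For independent facts, Gatterbauer and Suciu (2014) study the bounds obtained by treating its occurrences separately. Olteanu and Závodný (2012) bound the number of occurrences in algebraic factorizations of conjunctive query results, tightly for factorizations that follow a fixed tree of variables. Our parameter *excess* counts what they call the non-relevant attributes of a relation.

**Other Related Work.** Karchmer and Wigderson (1990) proved that monotone formulas for reachability have size $n^{\Omega(\log n)}$. Fan, Koutris and Roy (2025) extended this to several classes of Datalog programs. Grigni and Sipser (1992) showed that monotone NL is not closed under dualization, which is close in spirit to the polynomial size case of our result on reachability. Jukna and Seiwert (2020) related the approximation factor of a $(\min,+)$ circuit to the repetition of variables in its Boolean version. These results concern formulas or circuits of limited size. To our knowledge, the precision attainable by programs of unlimited size has not been determined before.

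We obtain the following results. All of them concern Boolean queries closed under homomorphisms.

- We define the loss of a program at each end of its answer. If an ordinary Datalog program run in the ignorance mode has large loss, it returns the vacuous confidence level on a database whose answer is almost certain (Section 3).
- Either end alone can be computed with polynomial loss. For Datalog queries, both ends can be if positive correlation is also allowed (Section 4).
- We prove a lower bound on the loss of a sound ignorance program at the upper end. It applies as soon as *either* the size of the program *or* its loss at the lower end is subexponential (Section 5).
- We determine the exponent of the least loss of ignorance programs for every query. It is finite exactly when the query can be defined without recursion. We also obtain the bounds $n^{\Theta(\log n)}$ for reachability and $2^{n^{\Omega(1)}}$ for path systems (Section 6).

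## 2 Motivation

The difficulty is already visible without recursion.

**Example 2.1.** The following rules ask whether some source is adjacent to some target. Both rules are certain, and all modes are ignorance.

$$g\leftarrow src(X),\,near(X). \qquad\qquad near(X)\leftarrow edge(X,Y),\,tgt(Y).$$

Let $src(u)$ and $edge(u,1)$ be certain for $u=1,\dots,n$. Let $tgt(1)$ have probability $1/n$, and let there be no other facts. The query has probability exactly $1/n$. The program finds $n$ derivations of $g$, adds their upper bounds, and reports the belief $[1/n,1]$. ∎

Joining $src$ with $edge$ first repairs this example, but fails on its mirror image. A more drastic remedy is to list all sets of facts whose absence falsifies the query, and to require one fact from each. This makes the upper bound exact. However, one fact may now be needed by exponentially many conjuncts, and each of them lowers the lower bound.

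Many programs lie between these extremes, since a program may invent predicates and use any Boolean identity. We therefore allow arbitrary ground programs, with no limit on size or running time.

## 3 Ignorance Programs and Their Loss

In this section we recall what we need of the framework of Lakshmanan and Sadri, and define our measure of precision. Logarithms have base 2, and $[k]=\{1,\dots,k\}$.

Fix finitely many input predicates, with arities between $1$ and $r$. An *instance* is a set of facts (ground input atoms) over a nonempty finite set of constants. A *homomorphism* between instances is a map of constants that sends facts to facts. A *query* $Q$ is a property of instances that is preserved by homomorphisms, holds in some instance, and fails when there are no facts. Every nontrivial Boolean Datalog program without constants defines a query. Let $E$ be the set of all facts over $n$ fixed constants, so that $|E|=O(n^r)$.

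A *database* gives each $f\in E$ a confidence level $\langle[\alpha_f,\beta_f],[\gamma_f,\delta_f]\rangle$. The first interval, the belief, bounds the probability that $f$ is true. The second, the doubt, bounds the probability that it is false. Otherwise $f$ is unknown. We take the levels to be *reduced*: $\alpha_f+\delta_f\le1$ and $\beta_f+\gamma_f\le1$. We use three special levels:

$$\top_t=\langle[1,1],[0,0]\rangle,\qquad \bot_t=\langle[0,0],[1,1]\rangle,\qquad \bot_p=\langle[0,1],[0,1]\rangle .$$

**Definition 3.1** (*Tight bounds*). For $p\in[0,1]^E$, let $L(p)$ and $U(p)$ be the least and greatest values of $\Pr[W\models Q]$ over all random sets $W\subseteq E$ with $\Pr[f\in W]=p_f$ for every $f$.

Both functions are nondecreasing, since facts can be added to $W$ or removed from it at random. The query is true in a world if the true facts satisfy it, and false if the non-false facts do not. Since the levels are reduced, any random set with marginals $\alpha$ or $\beta$ can serve as the set of true facts. Hence the tight belief in $Q$ is $[L(\alpha),U(\beta)]$. In the same way, the tight doubt is $[1-U(1-\gamma),\,1-L(1-\delta)]$.

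**Definition 3.2** (*Ignorance program*). An ignorance program $P$ is a finite set of ground p-rules, together with a non-input goal atom $g$. The rules have arbitrary consistent confidence levels, all their modes are ignorance, and no input fact is a head. The *size* $s$ of $P$ is its number of atom occurrences.

A rule conjoins its own confidence with those of its body. An atom receives the disjunction of the results, with one disjunct for each of its rules. On beliefs, the operations are

$$[\alpha,\beta]\wedge[\alpha',\beta']=[\max\{0,\alpha+\alpha'-1\},\ \min\{\beta,\beta'\}],$$
$$[\alpha,\beta]\vee[\alpha',\beta']=[\max\{\alpha,\alpha'\},\ \min\{1,\beta+\beta'\}].$$

The least fixpoint is the limit of the increasing iteration that starts from $\bot_t$. The endpoints do not interact, so we can write the resulting belief in $g$ as $[\underline P(\alpha),\overline P(\beta)]$.

**Definition 3.3** (*Loss*). The program $P$ is *sound* for $Q$ if $\underline P\le L$ and $U\le\overline P$. Its *lower loss* $a$ and *upper loss* $b$ are the least numbers, at least 1, such that

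$$1-\underline P(p)\le a\,(1-L(p))\qquad\text{and}\qquad \overline P(p)\le b\,U(p)\qquad\text{for all }p.$$

A loss is infinite if no such number exists. The *loss* of $P$ is $\max\{a,b\}$. We write $\lambda_Q(n)$ for the infimum of the loss over all sound ignorance programs.

Call $P$ *classical* for $Q$ if all its rules have confidence $\top_t$ and, read as Datalog, it derives $g$ from $W\subseteq E$ exactly when $W\models Q$. For such a program, the ignorance formulas give the doubt $[1-\overline P(1-\gamma),\,1-\underline P(1-\delta)]$. Doubt therefore needs no separate measure, and loss has the following meaning.

**Proposition 3.1.** Suppose a classical ignorance program for $Q$ has loss greater than $\lambda\ge1$. Then it assigns $\bot_p$ to its goal on some database for which the tight belief lies within $[0,1/\lambda)$ or within $(1-1/\lambda,1]$.

**Proof.** Suppose $\overline P(p)>\lambda U(p)$. Put $\mu=1/\overline P(p)$ and $p'_f=\min\{1,\mu p_f\}$. The map $u\mapsto\min\{1,\mu u\}$ is continuous, fixes 0 and 1, and commutes with minimum and with truncated sum. Hence $\overline P(p')=1$.

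Take a random set with marginals $p'$, and replace it by $\emptyset$ with probability $1-1/\mu$. The new marginals are at most $p$, so $U(p')\le\mu U(p)<1/\lambda$. Now give each $f$ the level $\langle[0,p'_f],[1-p'_f,1]\rangle$. Since $\underline P(0)=0$, the program returns $\bot_p$.

If instead $1-\underline P(p)>\lambda(1-L(p))$, obtain $1-p'$ by scaling $1-p$ in the same way. Use $E$ in place of $\emptyset$, and the levels $\langle[p'_f,1],[0,1-p'_f]\rangle$. ∎

## 4 Proof Trees and Refutation Trees

We now describe the two ends combinatorially, and show that each is easy to control separately.

Unfold $q$ iterations of $P$ at the goal into a formula $\Phi_q$ with binary connectives. Its leaves are input facts and *constant leaves*, which are rule confidences or $\bot_t$. The endpoints $\underline\Phi_q(p)$ and $\overline\Phi_q(p)$ of its belief increase with $q$ to $\underline P(p)$ and $\overline P(p)$.

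A *proof tree* of a formula starts at the root, and keeps both children of each conjunction and one child of each disjunction. A *refutation tree* keeps both children of each disjunction and one child of each conjunction. The *cost* of a proof tree is the sum, over its leaves, of one minus the lower endpoint. The cost of a refutation tree is the sum of the upper endpoints of its leaves. Repeated facts are counted every time.

**Lemma 4.1.** Truncated at 1, the least cost of a proof tree of $\Phi_q$ is $1-\underline\Phi_q(p)$, and the least cost of a refutation tree is $\overline\Phi_q(p)$.

**Proof.** Use induction on the formula. The quantity $1-\alpha$ is combined by truncated sum at conjunctions and by minimum at disjunctions. For $\beta$, the two operations are exchanged. ∎

We also read $\Phi_q$ as a Boolean formula, in which a constant leaf is true when its upper endpoint is positive. It is then true on $W$ exactly when $\overline\Phi_q(1_W)>0$, where $1_W$ is the indicator vector of $W$. The Boolean iteration stabilizes within $s$ steps. For a classical program, $\Phi_q$ thus defines $Q$ for all $q\ge s$. The ignorance formulas are valid at each connective, so classical programs are sound. Conversely, any monotone formula for $Q$ gives a classical program, with one atom for each node.

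Call $W\subseteq E$ a *witness* if $W\models Q$, and call $T\subseteq E$ a *cut* if it meets every witness. Put

$$\theta(p)=\max_{W\models Q}\ \min_{f\in W}p_f .$$

Then $\{f:p_f\ge\theta\}$ is a witness and $\{f:p_f\le\theta\}$ is a cut. For $u$ uniform in $[0,1]$, the random set $\{f:p_f>u\}$ satisfies $Q$ with probability $\theta$. Together with the union bound, this gives

$$\theta\le U\le|E|\,\theta,\qquad\qquad 1-\theta\le 1-L\le|E|\,(1-\theta). \tag{1}$$

**Proposition 4.1.** Every query has a classical ignorance program with $a\le|E|$, and another with $b\le|E|$.

**Proof.** For the first, take the disjunction over all witnesses of the conjunction of their facts. It has a proof tree of cost at most $|E|(1-\theta)$. For the second, take the conjunction over all cuts of the disjunction of their facts. It has a refutation tree of cost at most $|E|\theta$. Apply Lemma 4.1 and (1). ∎

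Both ends can be controlled together by a program that declares a correlation which need not hold, and then widens its answer. Definition 3.3 applies to such programs without change.

**Proposition 4.2.** Every query defined in Datalog has a sound ground p-program of polynomial size and loss at most $|E|$. It uses positive correlation for its recursive part, followed by non-recursive ignorance rules.

**Proof.** Instantiate the Datalog program, with certain rules and positive correlation throughout. The operations are then minimum and maximum, which commute with thresholding. So the goal receives the belief $[\theta(\alpha),\theta(\beta)]$.

Take the ignorance disjunction of $|E|$ copies of this goal, and then the ignorance conjunction of $|E|$ copies of the result. We obtain $\overline P=\min\{1,|E|\theta\}$ and $1-\underline P=\min\{1,|E|(1-\theta)\}$. Now apply (1). ∎

## 5 A Lower Bound

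In this section we prove the bound that rules out an analogue of Proposition 4.2 for ignorance alone. For a fact $f$, let $|f|$ be the number of distinct constants in it.

**Definition 5.1** (*Strategy*). Let $M$ and $N$ be instances. A partial map $h$ from the constants of $M$ to those of $N$ *violates* $f\in M$ if it is defined on all constants of $f$ and $h(f)\notin N$. A *$d$-strategy* for $(M,N)$ is a family $\mathcal H$ of such maps with three properties:

1. It contains the empty map.
2. Every member can be extended within $\mathcal H$ to any one further constant of $M$.
3. If $h\in\mathcal H$ violates $f$, then $|\mathrm{dom}\,h|\ge d+|f|$.

A strategy pretends that $M$ maps homomorphically to $N$. It cannot be caught at a fact until $d$ constants outside that fact have been examined.

**Theorem 5.1.** Let $M\models Q$ have $k$ constants, and let $N\not\models Q$ have $c$ constants. Suppose $(M,N)$ has a $d$-strategy with $d\ge1$, and let $n\ge2k$. Let $P$ be a sound ignorance program for $Q$ with size $s$, lower loss $a$ and upper loss $b$. Put $\Lambda=\log\min\{a,s\}$. Then

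$$b\ \ge\ \frac{(n/k)^d}{K^{\,d+2r}},\qquad\text{where } K=C\,c\,k\,(d\log n)^3\,(\Lambda+k\log n),$$

and $C$ depends only on the input predicates.

The proof uses three lemmas. It adapts the simulation method of Raz and McKenzie (1999), in the form developed by Göös, Pitassi and Watson (2017) and Lovett *et al.* (2022). Two further ingredients are needed. A bound on the lower loss lets us discard most of an arbitrarily large program. We then charge only for the weighted leaves of a single refutation tree, which gives the exact exponent $d$.

Let the constants of $M$ be $[k]$, let $m$ be its number of facts, and put $w=\lfloor n/k\rfloor$. Identify $[k]\times[w]$ with some of the $n$ constants.

A *row* is a tuple $x\in[w]^k$. It determines a copy $D_x$ of $M$, in which $i$ is renamed $(i,x_i)$. Let $F$ be the union of these copies. For $f\in F$, the set $\mathrm{rows}(f)=\{x:f\in D_x\}$ contains a fraction $w^{-|f|}$ of all rows. We call this fraction the *weight* of $f$. The total weight of $F$ is $m$.

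A *column* is a map $y$ from $[k]\times[w]$ to the constants of $N$. Put $T_y=\{f\in F:y(f)\notin N\}$. Since $Q$ is closed under homomorphisms, every $D_x$ satisfies $Q$ and no $F\setminus T_y$ does.

**Definition 5.2** (*Cover tree*). Let $X$ be a set of rows and $y$ a column. A cover tree for $(X,y)$ is a finite rooted tree, with at most two children per node, whose nodes are labeled by sets of rows as follows.

1. The label of the root contains $X$.
2. Some leaves are *marked* with a fact $f\in T_y$, and these have the label $\mathrm{rows}(f)$.
3. A row of $X$ in the label of an unmarked node also lies in the label of one of its children.

The *weight* of the tree is the sum of the weights of its marks, counted with repetition.

By descending from the root, we see that every row of $X$ lies in the label of a marked leaf.

**Lemma 5.1.** Suppose $b$ is finite. There is a family of at most $\min\{3s^2,\ 5amw^k\}$ sets of rows such that every column $y$ has a cover tree for $([w]^k,y)$ with labels in this family and weight at most $bm$.

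**Proof.** Choose $\varepsilon>0$ so that $bm\varepsilon$ is less than 1 and less than every positive upper belief endpoint of a rule. If $a$ is finite, require also $2am\varepsilon<1$.

Given $y$, let $p_f$ be $\varepsilon w^{-|f|}$ on $T_y$, be 1 on $F\setminus T_y$, and be 0 outside $F$. Every witness within $F$ meets $T_y$, so $U(p)\le m\varepsilon$. Thus $\overline\Phi_q(p)\le bm\varepsilon$ for every $q$. By Lemma 4.1, $\Phi_q$ has a refutation tree $\sigma_y$ of at most this cost. Its leaves can only be false constant leaves, facts outside $F$, and facts of $T_y$. The last kind have total weight at most $bm$, and we mark them.

Label each node of $\sigma_y$ by the set of rows $x$ for which its subformula is true on $D_x$. This gives a cover tree, provided the whole formula is true on every $D_x$. We ensure this, and count the labels, in two ways.

*By size.* Soundness gives $\overline P(1_{D_x})=1$, so $\Phi_s$ is true on every $D_x$. Each iteration contributes at most $s$ distinct compound subformulas, and there are at most $s+1$ distinct leaves. So at most $3s^2$ labels occur.

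*By lower loss.* Suppose $a$ is finite. Given $x$, let $p_f$ be $1-\varepsilon$ on $D_x$ and 0 elsewhere. Then $1-L(p)\le m\varepsilon$. Fix $q$ so large that $1-\underline\Phi_q(p)\le2am\varepsilon$ for each of these finitely many vectors $p$. By Lemma 4.1, $\Phi_q$ has a proof tree $\pi_x$ whose leaves are true constant leaves and at most $2am$ occurrences of facts of $D_x$.

Replace by $\bot_t$ every fact leaf of $\Phi_q$ that lies in none of the trees $\pi_x$. The new formula is still true on every $D_x$, and it has $\ell\le2amw^k$ fact leaves. Label each $\sigma_y$ by the new formula, and remove the marks of replaced leaves. It is again a cover tree.

If one child of a node has no fact leaf below it, the node computes either a constant or the same function as its other child. At most $\ell-1$ internal nodes are not of this kind. So at most $2\ell+1\le5amw^k$ labels occur. ∎

Call a nonempty set $X$ of rows *$\kappa$-spread on* $V\subseteq[k]$ if, for every $J\subseteq V$ and $u\in[w]^J$, at most $\kappa^{-|J|}|X|$ of its rows satisfy $x_J=u$. A *pattern* on $V$ is a map $z$ from $V$ to the constants of $N$. A column $y$ *matches* $(x,z)$ if $y(i,x_i)=z(i)$ for all $i\in V$. The next lemma is a form of the full range lemma of Lovett *et al.* (2022). We give a direct proof.

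**Lemma 5.2.** Let $t$ be a positive integer, and let $X$ be $2ckt$-spread on $V$. Assign a pattern $z^x$ on $V$ to each $x\in X$. Then a uniformly random column matches none of the pairs $(x,z^x)$ with probability at most $e^{-t/2}$.

**Proof.** Independently of $y$, give each element of $[k]\times[w]$ an independent uniform color from $[t]$. For a color $j$, let $Z_j$ count the rows $x\in X$ such that $y$ matches $(x,z^x)$ and all $(i,x_i)$ with $i\in V$ have color $j$. Then $\mathbb E Z_j=|X|(ct)^{-|V|}$.

Two rows that agree in exactly $l$ coordinates of $V$ are both counted with probability at most $(ct)^{l-2|V|}$. Hence, with $x,x'$ independent and uniform in $X$,

$$\frac{\mathbb E Z_j^2}{(\mathbb E Z_j)^2}\ \le\ \sum_{J\subseteq V}(ct)^{|J|}\Pr[x_J=x'_J]\ \le\ \Big(1+\frac1{2k}\Big)^k<2 .$$

By the Cauchy–Schwarz inequality, $\Pr[Z_j>0]\ge1/2$. So we can fix a coloring for which the numbers $\rho_j=\Pr_y[Z_j>0]$ have sum at least $t/2$. The events $Z_j>0$ now depend on disjoint sets of entries of $y$. They all fail with probability $\prod_j(1-\rho_j)\le e^{-t/2}$. ∎

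**Lemma 5.3.** Suppose $(M,N)$ has a $d$-strategy $\mathcal H$, with $d\ge1$. Suppose every column $y$ has a cover tree for $([w]^k,y)$ of weight at most $B$, with labels from a common family of $G$ sets. Put

$$R=\lceil2(d+r)\log w\rceil,\qquad t=2R\lceil\log(4Gw^k)\rceil,\qquad \kappa=64\,ckR^2t .$$

Then $B\ge w^d/(2\kappa^{d+r})$.

**Proof.** The labels of the marked leaves of a tree cover all rows, so $B\ge1$. We may therefore assume $\kappa\le w$. We may also assume $B<w^d$, so that each tree has at most $w^{d+r}$ marks. Put $\eta=1/(4R)$.

We restrict the rows and columns in $R$ rounds. After $j$ rounds we have a set $X$ of rows, a set $Y$ of columns, and a map $h\in\mathcal H$ with domain $I$, satisfying the following.

(a) The rows of $X$ agree on $I$, and $X$ is $\kappa$-spread on $[k]\setminus I$.

(b) $Y$ contains a fraction at least $(4Gw^k)^{-j}$ of all columns. Moreover $y(i,x_i)=h(i)$ for all $y\in Y$, $x\in X$ and $i\in I$.

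(c) Each $y\in Y$ has a cover tree for $(X,y)$ with labels in the given family. It has at most $\max\{1,(2/3)^jw^{d+r}\}$ marks, and its weight is at most
$$(1-\eta)^{-2j}\,B\,\kappa^{|I|}\,|X|/w^k .$$

For $j=0$, take all rows, all columns and the empty map. For $j<R$, the next round has three steps.

*Step 1: Splitting the trees.* Consider $y\in Y$. If its tree has one mark, let $v$ be that leaf. Otherwise choose a node $v$ whose subtree holds between one third and two thirds of the marks. Such a node is found by repeatedly descending to the child with more marks.

Let $S$ be the label of $v$. The subtree at $v$ is a cover tree for $X_1=X\cap S$. If $X_0=X\setminus S$ is nonempty, the rest of the tree is a cover tree for it. When there is only one mark, $X_0$ is empty. Let $B_1$ and $B_0$ be the weights of the two parts. For some $e\in\{0,1\}$,

$$\frac{|X_e|}{|X|}\ \ge\ (1-\eta)\frac{B_e}{B_0+B_1}+\frac\eta2 , \tag{2}$$

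because each side sums to 1 over $e$.

Each column thus selects one of at most $2G$ pairs $(S,e)$. Let $Y'$ be the set of columns that select a most frequent pair, and let $X'$ be the corresponding set $X_e$. Then $|Y'|\ge|Y|/(2G)$ and $|X'|\ge\eta|X|/2$. Each $y\in Y'$ keeps the selected part of its tree. By (2), its weight is multiplied by at most $|X'|/((1-\eta)|X|)$. Its number of marks stays at one or is multiplied by at most $2/3$.

*Step 2: Removing bad rows.* Call $x\in X'$ *bad* if there is a pattern $z^x$ on $[k]\setminus I$ such that fewer than $|Y'|/(2w^k)$ columns of $Y'$ match $(x,z^x)$. We claim that fewer than $\eta|X'|$ rows are bad.

Otherwise the bad rows form a fraction at least $\eta^2/2$ of $X$. They are then spread on $[k]\setminus I$ with parameter $\eta^2\kappa/2=2ckt$. There are at most $w^k$ of them, so more than half of $Y'$ matches none of their pairs $(x,z^x)$. These columns form a fraction of all columns that is at least

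$$\frac{(4Gw^k)^{-j}}{4G}\ \ge\ (4Gw^k)^{-R}\ \ge\ 2^{-t/2}.$$

This contradicts Lemma 5.2. So the set $X''$ of remaining rows has $|X''|\ge(1-\eta)|X'|$.

*Step 3: Restoring spread.* Choose a maximal $J\subseteq[k]\setminus I$ for which, for some $u\in[w]^J$, at least $\kappa^{-|J|}|X''|$ rows of $X''$ satisfy $x_J=u$. The empty set qualifies, so $J$ exists. These rows form the new $X$, and the new $I$ is $I\cup J$. Maximality of $J$ gives (a).

Extend $h$ to $J$ within $\mathcal H$. The new $Y$ consists of the columns of $Y'$ with $y(i,u_i)=h(i)$ for all $i\in J$. The new $X$ contains a row that is not bad, so there are at least $|Y'|/(2w^k)$ such columns. This gives (b).

A cover tree for $X'$ is also one for any subset of $X'$. Moreover, $|X'|$ is at most $\kappa^{|J|}/(1-\eta)$ times the size of the new $X$. With Step 1, this gives (c).

After $R$ rounds, take any $y\in Y$. Since $(2/3)^Rw^{d+r}\le1$, its tree has a single mark $f\in T_y$, and $X\subseteq\mathrm{rows}(f)$. By (a), no coordinate outside $I$ is constant on $X$. So $f$ is a copy of a fact of $M$ whose constants lie in $I$. By (b), $h$ violates that fact, and hence $|I|\ge d+|f|$.

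Finally, $|X|\le w^{k-|I|}$ and $(1-\eta)^{2R}\ge1/2$. So (c) gives

$$w^{-|f|}\ \le\ 2B\,(\kappa/w)^{|I|}\ \le\ 2B\,(\kappa/w)^{d+|f|}.$$

As $|f|\le r$, the lemma follows. ∎

**Proof of Theorem 5.1.** We may assume that $b$ is finite. Lemmas 5.1 and 5.3 give $b\ge w^d/(2m\kappa^{d+r})$. Here $w\ge n/(2k)$, $m=O(k^r)$, $R=O(d\log n)$ and $\log(4Gw^k)=O(\Lambda+k\log n)$. For a suitable $C$ we therefore have $K\ge2\kappa$ and $K^r\ge m$, and the stated bound follows. ∎

## 6 The Precision of Queries

We first determine the exponent of $\lambda_Q$ for every query, and then treat two standard recursive queries in more detail.

**Definition 6.1** (*Excess*). Consider a sentence built from input atoms, without constants, by $\wedge$, $\vee$ and $\exists$. The excess of an atom occurrence is the number of quantifiers above it, minus the number of distinct variables in it. The excess of the sentence is the largest excess of an occurrence. The excess $\mathrm{ex}(Q)$ is the least excess of a sentence defining $Q$, and is infinite if there is none.

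Thus $\mathrm{ex}(Q)$ is finite exactly when $Q$ is a union of conjunctive queries. The program of Example 2.1 corresponds to a sentence of excess 1, since $tgt(Y)$ lies in the scope of the quantifier for $X$.

**Theorem 6.1.** Let $Q$ be a query. The implied constants below depend on $Q$ and $d$.

(i) If $\mathrm{ex}(Q)=d$ is finite, then $Q$ has non-recursive classical ignorance programs of polynomial size with $a=O(1)$ and $b=O(n^d)$.

(ii) For every integer $d$ with $1\le d\le\mathrm{ex}(Q)$ and all large $n$, every sound ignorance program for $Q$ satisfies $b\ge n^d/(\log\min\{a,s\}+\log n)^{O(1)}$.

Consequently, if $\mathrm{ex}(Q)=d$ is finite, then
$$n^d/(\log n)^{O(1)}\ \le\ \lambda_Q(n)\ \le\ O(n^d),$$
and otherwise $\lambda_Q(n)=n^{\omega(1)}$.

**Proof.** (i) Take a sentence of excess $d$ for $Q$, with $m$ atom occurrences. Expand each quantifier into a disjunction over the $n$ constants. In the resulting formula, each fact occurs at most $mn^d$ times, and each proof tree has at most $m$ fact leaves. Some proof tree uses only facts with $p_f\ge\theta(p)$, so $a\le m$ by (1).

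For the upper end, give nonnegative weights to the minimal witnesses so that those containing $f$ have total weight at most $p_f$, for each $f$. Choose the weights to maximize their sum $\nu$. Selecting a witness at random according to these weights, normalized if $\nu>1$, shows that $U(p)\ge\min\{1,\nu\}$.

By maximality, the facts whose constraints are tight form a cut $T$. Minimal witnesses have at most $m$ facts, so $\sum_{f\in T}p_f\le m\nu$. The formula is false on $E\setminus T$, and hence has a refutation tree whose leaves lie in $T$. Its cost is at most $m^2n^d\nu$. Thus $b\le m^2n^d$.

(ii) By Theorem 5.1, it suffices to find $M\models Q$ and $N\not\models Q$ with a $d$-strategy. Given such a pair of instances, call a partial map $h$ *refutable* if there is an existential positive formula with the following properties.

- Its free variables are among the $v_i$ with $i\in\mathrm{dom}\,h$.
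- It is true in $M$ under $v_i\mapsto i$, and false in $N$ under $v_i\mapsto h(i)$.
- For each atom occurrence, $|\mathrm{dom}\,h|$ plus the number of quantifiers above it, minus its number of distinct variables, is less than $d$.

If $h$ violates $f$ and $|\mathrm{dom}\,h|<d+|f|$, then the atom corresponding to $f$ refutes $h$. If all extensions of $h$ to a new constant $i$ are refuted, say by $\psi_1,\dots,\psi_c$, then $\exists v_i(\psi_1\wedge\dots\wedge\psi_c)$ refutes $h$. So the non-refutable maps form a $d$-strategy, unless the empty map is refutable.

Suppose no pair has a $d$-strategy. Then each pair has a sentence $\psi_{M,N}$ of excess less than $d$ that is true in $M$ and false in $N$. These sentences have quantifier depth less than $d+r$, so there are only finitely many up to equivalence. Hence

$$\bigvee_{M\models Q}\ \bigwedge_{N\not\models Q}\psi_{M,N}$$

is equivalent to a finite sentence of excess less than $d$. It defines $Q$, which contradicts $d\le\mathrm{ex}(Q)$.

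For the last assertion, a program either has $a\ge n^d$ or has $\log a\le d\log n$. In the second case we apply (ii). For $d=0$ the lower bound is trivial. ∎

*Reachability* asks whether a path of $edge$ facts, possibly empty, leads from a constant in $src$ to a constant in $tgt$. Regard the facts $src(v)$ and $tgt(v)$ as edges from a new source and to a new sink. Let $\Delta(p)$ be the distance from source to sink under the lengths $1-p_f$. Let $\Gamma(p)$ be the minimum cut capacity under the capacities $p_f$. The known tight bounds (Zemel, 1982; Weiss, 1986) are

$$1-L=\min\{1,\Delta\},\qquad\qquad U=\min\{1,\Gamma\}. \tag{3}$$

In both, the inequality $\le$ is a union bound. To attain the first, choose $\tau$ uniformly in $[0,1)$, and delete the edges $(u,v)$ whose distances from the source satisfy $\mathrm{dist}(u)\le\tau<\mathrm{dist}(v)$. To attain the second, decompose a flow of value $\min\{1,\Gamma\}$ into paths, and select each path with probability equal to its flow.

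**Theorem 6.2.** For reachability, the following hold.

(i) There is a classical ignorance program of polynomial size with $a=1$ and $b\le n^{(1+o(1))\log n}$.

(ii) There is a classical ignorance program of size $O(n^22^n)$ with $b=1$ and $a\le2^n$.

(iii) Fix $0<\varepsilon\le1/2$. Every sound ignorance program with $\min\{a,s\}\le2^{n^{1-\varepsilon}}$ has $b\ge n^{(\varepsilon^2/8-o(1))\log n}$.

In particular, $\lambda_Q(n)=n^{\Theta(\log n)}$.

**Proof.** (i) We use path doubling (Savitch, 1970). Let $path_0(u,u)$ be certain, and let $path_0(u,v)\leftarrow edge(u,v)$ for $u\ne v$. With $J=\lceil\log n\rceil$, add all ground instances of

$$path_{j+1}(X,Y)\leftarrow path_j(X,Z),\,path_j(Z,Y)\qquad(j<J),$$
$$g\leftarrow src(X),\,path_J(X,Y),\,tgt(Y).$$

Every simple path has a proof tree that uses each of its facts once. So $a=1$ by (3). The unfolded formula has at most $3n^2(2n)^J$ fact leaves, and some refutation tree uses only facts of a minimum cut. So $b\le3n^2(2n)^J$.

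(ii) Each of the $2^n$ sets of constants, together with the source, determines a cut. Take the conjunction over these cuts of the disjunction of their facts. Then $\overline P=U$ by (3). Choosing from each cut a fact of a fixed shortest path gives a proof tree of cost at most $2^n\Delta$.

(iii) Let $M$ consist of $src(1)$, $tgt(k)$, and $edge(i,i+1)$ for $1\le i<k$. Let

$$N=\{src(1),\ tgt(0),\ edge(0,0),\ edge(1,1)\}.$$

Let $\mathcal H$ consist of the partial maps $h$ that have a *gap*. This is a pair $0\le i<j\le k+1$ with $j-i\ge(k+1)2^{-|\mathrm{dom}\,h|}$, such that $h$ is undefined strictly between $i$ and $j$, takes only the value 1 up to $i$, and takes only the value 0 from $j$ on.

The empty map has the gap $(0,k+1)$. A new constant outside the gap receives the value of its side. A new constant inside it receives the value that keeps the larger part as the gap. A fact can be violated only when $j-i=1$, and then $|\mathrm{dom}\,h|\ge\log(k+1)$. So $\mathcal H$ is a $d$-strategy for $d=\lceil\log(k+1)\rceil-2$.

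Take $k=\lfloor n^{\varepsilon/4}\rfloor$ in Theorem 5.1. Then $K\le n^{1-3\varepsilon/4+o(1)}$ and $d=(\varepsilon/4-o(1))\log n$. Hence

$$b\ \ge\ \Big(\frac n{kK}\Big)^dK^{-4}\ \ge\ n^{(\varepsilon^2/8-o(1))\log n}. \qquad ∎$$

Part (ii) shows that the threshold $2^{n^{1-\varepsilon}}$ in (iii) cannot be raised to $2^n$. Also, intersecting the answers of polynomially many programs of polynomial size does not help. The least of their upper bounds is computed by the ignorance conjunction of their goals, to which (iii) applies.

Our last query, *path systems*, is defined by the rules

$$acc(X)\leftarrow src(X).\qquad acc(Z)\leftarrow acc(X),acc(Y),gate(X,Y,Z).\qquad g\leftarrow acc(X),tgt(X).$$

**Theorem 6.3.** For path systems, $\lambda_Q(n)\ge2^{n^{1/10}}$ for all large $n$.

**Proof.** Let $N$ have the constants 0 and 1. Its facts are $src(1)$, $tgt(0)$, and all $gate$ facts except $gate(1,1,0)$. Only 1 is accessible, so $N\not\models Q$.

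Let $M$ have $\ell$ groups of constants. For $j\in[\ell]$, group $j$ consists of $(j,0),\dots,(j,j-1)$, and we write $v_j=(j,j-1)$. The facts are

$$src((j,0)),\qquad gate\big((j,i-1),\,v_i,\,(j,i)\big)\quad(1\le i<j),\qquad tgt(v_\ell).$$

By induction on $j$, every constant is accessible, so $M\models Q$.

We answer requests for the images of constants as follows. When group $j$ is first touched, we decide all its values. If a larger group is still untouched, all these values are 1. Otherwise let $i<j$ be the largest remaining untouched group, with $i=0$ if there is none. We give $(j,i')$ the value 0 exactly when $i'\ge i$. In this second case $v_j$ receives 0.

The second case always applies to group $\ell$, so $tgt(v_\ell)$ is never violated. A gate of group $j$ could be violated only at the index $i$ chosen for that group, and only if $v_i$ receives 1. But $i$ stays the largest untouched group until it is touched, so $v_i$ receives 0. Finally, a source fact is violated only when $i=0$ is chosen, that is, after all $\ell$ groups have been touched. The maps arising from all sequences of requests therefore form an $(\ell-3)$-strategy.

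Take $\ell=\lfloor n^{1/10}\rfloor$, and note that $k\le\ell^2$. If $a>2^{\ell^2}$, we are done. Otherwise, in Theorem 5.1 we have $K=O(\ell^7\log^4n)$ and $n/(kK)\ge n^{1/10-o(1)}$. So for large $n$,

$$b\ \ge\ n^{(1/10-o(1))(\ell-3)}\,K^{-6}\ \ge\ 2^{n^{1/10}}. \qquad ∎$$

Proposition 3.1 turns these bounds into statements about single databases.

**Corollary 6.1.** For large $n$, every classical ignorance program for reachability returns $\bot_p$ on some database whose tight belief interval has length $n^{-\Omega(\log n)}$. For path systems, the same holds with length $2^{-\Omega(n^{1/10})}$.

## 7 Conclusions

We have measured how far the tightness of the ignorance calculus extends from connectives to programs. For a Boolean query closed under homomorphisms, the exponent of the least loss equals the excess of the query. When the excess is finite, a non-recursive program of polynomial size is optimal up to a polylogarithmic factor. When recursion is essential, no ignorance program of any size has polynomial loss. For path systems, such programs are exponentially less precise than a sound program that assumes positive correlation and then widens its answer.

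Three questions remain open: (1) whether the polylogarithmic factor in Theorem 6.1 can be removed, (2) what the constant in the exponent is for reachability, and (3) what precision is possible when all modes are allowed, but a single fixed program must serve for every $n$.
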